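# FedAsinh: Local Steps Accelerate Heterogeneous Convex Federated Optimization in the $\ell_\infty$ and Spectral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based federated algorithms such as FedLion take local steps to save communication. We prove that, in the geometry of these algorithms, local steps give a polynomial saving with no similarity assumption on the clients. Suppose that the client objectives are convex and $L$-smooth in $\ell_\infty$, that their average has a minimizer of $\ell_\infty$ norm at most $D$, and that all clients participate. With exact gradients, $T$ rounds and $E$ gradient calls per client and round, our algorithm FedAsinh has error
$$\tilde O\left(\frac{LD^2}{T^2}+\frac{LD^2}{ET}\right).$$
Every algorithm without local steps has worst-case error $\tilde\Omega(LD^2/T)$. Our rate is optimal among randomized algorithms, and the same results hold for matrices under the spectral norm. In $\ell_\infty$ we also determine the minimax rate under coordinate-wise gradient noise, and we obtain an $\ell_1$ stationarity guarantee for coordinate-wise weakly convex objectives. All bounds hide polylogarithmic factors, including in the dimension. The algorithms use the problem constants, and the lower bounds require polynomially large dimension.

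## 1. Introduction

### 1.1 Federated Learning

In federated learning, a server and $N$ clients solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where only client $i$ has access to $f_i$. Since FedAvg [2], the usual way to save communication has been to let each client take several steps between messages.

Worst-case Euclidean theory gives this practice little support. For smooth convex clients with arbitrary heterogeneity, accelerated minibatch SGD is optimal among zero-respecting algorithms, and it takes no local steps [3, 4, 5]. ProxSkip [6] accelerates through local steps, but its round complexity equals that of accelerated gradient descent. Even for identical clients, the better of minibatch and single-machine training is optimal up to logarithms [7].

### 1.2 Adaptive Optimization and Local Steps

Tang and Chang [1] proposed FedLion, which runs Lion [8] locally and averages models and momenta. They measure gradients in $\ell_1$, bound the noise coordinate by coordinate, and assume
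$$\|\nabla f_i(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1,\qquad \alpha\le 1/3.$$
This condition gives all clients the same stationary points. The gains proved for local Adam in [12] concern identical clients. We ask whether local steps in the sign geometry can beat every minibatch algorithm when the clients are unrelated.

The smoothness notion that matches sign descent is $\ell_\infty$-smoothness [9, 10]. For Muon [11], it is smoothness in the spectral norm. Nesterov acceleration is impossible in these geometries: $T$ sequential gradient queries leave error $\tilde\Omega(LD^2/T)$, even with polynomially many parallel queries per step [13, 14].

We show that local steps recover the accelerated rate in the number of rounds. With exact gradients and arbitrary convex clients, they reduce the round complexity from $\tilde\Theta(LD^2/\epsilon)$ to $\tilde\Theta(\sqrt{LD^2/\epsilon})$. The total number of gradients per client grows only by logarithmic factors.

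The closest earlier idea is Sherman's area convexity [15], which accelerates explicit bilinear games between a box and a simplex. It weights the primal regularizer by the dual variable and lets an entropy pay for changes in the weights. Jambulapati and Tian [16] extend it to games between a box and a spectraplex. We apply the idea to the disagreement between clients whose objectives are noisy black boxes. Our spectral result needs a different regularizer, because its primal variable is also a matrix (Lemma 5).

We also use control variates [17], the game view of Frank–Wolfe [18], optimistic online-to-batch conversion [19], and medians of means. The lower bounds combine the smoothing of [13], the split chain of [3], and the Bernoulli oracle of [7, 20].

## 2. Accelerated Federated Optimization with Soft Signs

### 2.1 Periodic Averaging for Gradients and Their Magnitudes

Rescale so that $D=1$. Until Section 3.5, scalar operations on vectors act coordinate-wise. For a positive vector $\mu$, $|b|\le1$ and $C=600$, define
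$$\phi(u)=\sqrt{\mu^2+u^2},\qquad \psi_b(u)=C\operatorname{asinh}(u/\mu)-\frac{bu}{\phi(u)}.$$
The map $\psi_b$ replaces the sign. It grows only logarithmically, which keeps the local models close to the global one in $\ell_\infty$.

A stage has $R+1$ rounds, $K$ local steps per round, batch size $B$, and $m+1$ momentum buffers with $m$ odd. With $L$ and $\sigma_j$ as in Assumption 1 below, set
$$\lambda_j=\frac{4\sigma_j}{\sqrt{KB}},\qquad \mu_j=\frac{8\sigma_j}{\sqrt B}+\sigma_j\sqrt{\frac{R}{NKB}}+\frac{L}{dR}.$$
In particular, $\lambda\le\mu/(2\sqrt K)$.

**Algorithm 1: one stage of FedAsinh**, with input $x_0\in[-1,1]^d$.

1. Client $i$ sends $h^i$, the median of $m$ minibatch gradients of size $KB$ at $x_0$, and sets $a_0^i=0$. The server sets $g_0=\frac1N\sum_i h^i$, $\theta_0=0$ and $\hat w_0=\mu$.
2. For $r=1,\dots,R$:
   - **On the server.** In each coordinate, form $\hat p_r=(\theta_{r-1}+g_{r-1},\hat w_{r-1})\in\mathbb R^2$. Set $(-z_r,b_r)=\hat p_r/|\hat p_r|$, using any unit vector if $\hat p_r=0$. Broadcast $b_r$ and $x_r=(1-\frac1r)x_{r-1}+\frac1r z_r$.
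   - **On client $i$.** Set $y_0=x_r$. For $s=1,\dots,K$, draw minibatch gradients $g^0,\dots,g^m$ of size $B$ at $y_{s-1}$ and update
   $$M_s^l=(1-\tfrac1s)M_{s-1}^l+\tfrac1s(g^l-h^i),\qquad c_s=\operatorname{median}(M_s^1,\dots,M_s^m),$$
   $$y_s=(1-\tfrac1s)y_{s-1}+\tfrac1s\big(x_r-\psi_{b_r}(c_s)/r\big).$$
   Let $a_r^i$ be the projection of $a_{r-1}^i$ onto $[c_K-\lambda,c_K+\lambda]$. Send $h^i+M_K^0$ and $(\mu^2+a_r^iM_K^0)/\phi(a_r^i)$.
   - **On the server.** Let $g_r$ and $\hat w_r$ be the averages of the first and second messages. Set $\theta_r=\theta_{r-1}+g_r$.
3. Return $x_R$.

As in FedLion, two vectors travel in each direction per round. The second uplink vector is the tangent of $\phi$ at $a_r^i$, evaluated at $M_K^0$. It estimates a gradient magnitude, which the server uses to normalize its step. A changing normalizer creates a first-order error, and the term $bu/\phi(u)$ in the clients' update cancels that error.

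### 2.2 Convergence Analysis

An algorithm has $T$ rounds. In each round, every client makes at most $E$ sequential calls to its gradient oracle, and then all parties communicate. A **minibatch algorithm** fixes all query points of a round before seeing any answer from that round. The lower bounds allow randomization and messages of any length. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log(2dNET)$.

**Assumption 1.**

- **A.1** Oracle calls use independent randomness and are unbiased. Coordinate $j$ has variance at most $\sigma_j^2$. Write $\bar\sigma=\sum_j\sigma_j$.
- **A.2** $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L\|x-y\|_\infty$ for all $i,x,y$.
- **A.3** Each $f_i$ is convex, and $f$ attains its minimum $f^*$ at a point of $\ell_\infty$ norm at most $D$.

No assumption relates different clients. Define
$$\mathcal R=\frac{LD^2}{T^2}+\frac{LD^2}{ET}+\frac{\bar\sigma D}{\sqrt{NET}}+\frac1T\min\left\{LD^2,\Big(\frac{L\bar\sigma^2D^4}{E}\Big)^{1/3}\right\}.\tag{2}$$

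**Theorem 1.** Under A.1–A.3, an algorithm that knows $L$, $D$ and $(\sigma_j)$ attains
$$\mathbb E f(\hat x)-f^*=\tilde O(\min\{\mathcal R,LD^2\}).$$
The algorithm is restarted FedAsinh, except in regimes where a minibatch method or the output $0$ already attains the bound.

**Theorem 2.** There is an absolute constant $c$ such that the following hold for $N\ge2$, $d\ge(2NET)^c$ and $\sigma_j=\bar\sigma/d$.

(a) Every algorithm has expected error $\tilde\Omega(\min\{\mathcal R,LD^2\})$ on some instance satisfying A.1–A.3.

(b) For every minibatch algorithm, there is such an instance with exact gradients and $f(0)-f^*\le LD^2/T$ on which
$$\mathbb E f(\hat x)-f^*=\tilde\Omega(LD^2/T),\qquad \mathbb E\|\nabla f(\hat x)\|_1=\tilde\Omega(LD/T).$$

With exact gradients, the minimax error is therefore
$$\tilde\Theta\left(\frac{LD^2}{T\min\{E,T\}}\right).$$
Until $E$ reaches $T$, a local step is worth as much as a synchronized step, up to logarithms.

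The gain persists with noise. Take $L=D=\bar\sigma=1$ and give each client $n=ET\ge N$ calls. Reaching the statistical rate $\tilde O((Nn)^{-1/2})$ takes $\tilde\Theta(N^{3/4}n^{1/4})$ rounds, whereas minibatch algorithms need $\tilde\Omega(\sqrt{Nn})$. The cube-root term in (2) has the same form as a term in the upper bound of [21] for identical Euclidean clients.

The norm form of A.2 matters for the separation. If one known diagonal matrix of trace $L$ bounded every Hessian, a rescaled accelerated minibatch method would already attain $O(LD^2/T^2)$ with exact gradients.

**Theorem 3.** Let the variable be a $d_1\times d_2$ matrix, put $d=d_1+d_2$, and replace $\ell_\infty$ and $\ell_1$ in A.2–A.3 by the spectral and nuclear norms. With exact gradients and known $L,D$, a deterministic algorithm has error $\tilde O(LD^2/T^2+LD^2/(ET))$. If $N\ge2$ and $\min\{d_1,d_2\}\ge(2NET)^c$, this is optimal up to logarithms, and every minibatch algorithm has worst-case error $\tilde\Omega(LD^2/T)$.

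Finally, we return to the stationarity criterion of [1].

**Corollary 1.** Assume A.1, A.2, $f(0)-\inf f\le\Delta$ and $\epsilon^2\le L\Delta$. Suppose that each $f_i(x)+\frac12\sum_j\rho_jx_j^2$ is convex, where $\rho_j\ge0$ and $\bar\rho=\sum_j\rho_j\le L$. Put $\varrho=\max\{\bar\rho,\epsilon^2/\Delta\}$ and $\kappa=L/\varrho$. Given these constants, one can obtain $\mathbb E\|\nabla f(\hat x)\|_1=O(\epsilon)$ in
$$\tilde O\left(\frac{\varrho\Delta}{\epsilon^2}\left[\sqrt\kappa+\frac\kappa E+\frac{\bar\sigma^2}{NE\epsilon^2}+\Big(\frac{\kappa\bar\sigma^2}{E\epsilon^2}\Big)^{1/3}\right]\right)$$
rounds. Here the logarithms also involve $\kappa$ and $\bar\sigma/\epsilon$.

For exact gradients and $E\ge\sqrt\kappa$, this is $\tilde O(\sqrt{L\Delta}/\epsilon+\sqrt{L\bar\rho}\,\Delta/\epsilon^2)$. Theorem 2(b) with $D=\sqrt{T\Delta/L}$ shows that minibatch algorithms need $\tilde\Omega(L\Delta/\epsilon^2)$ rounds in high dimension, even when $\bar\rho=0$.

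## 3. Proofs

### 3.1 Preliminaries

Take $D=1$, let $\mathcal X$ be the unit ball, and write $\operatorname{avg}_i=\frac1N\sum_i$. For the upper bounds, let $x^*$ minimize $f$ over $\mathcal X$, and put $\operatorname{err}(x)=f(x)-f(x^*)$. The analysis of a stage does not require $\nabla f(x^*)=0$.

If $G\ge0$ is $L$-smooth, a steepest descent step and then Young's inequality give
$$\|\nabla G(x)\|_1^2\le2LG(x),\qquad G(y)\le2G(x)+L\|y-x\|_\infty^2.\tag{3}$$
For $x\in\mathcal X$ we have
$$\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_1\le\sqrt{2L\operatorname{err}(x)},\qquad \operatorname{err}(x)\le2\operatorname{err}(0)+L.\tag{4}$$
For the first bound, apply (3) to $f_i$ minus its tangent at $x^*$, average, and use $\langle\nabla f(x^*),x-x^*\rangle\ge0$. The second follows from $f(x)+f(-x)\le2f(0)+L$.

In each coordinate, $\psi_b$ is the derivative of
$$H_b(u)=Cu\operatorname{asinh}(u/\mu)-(C+b)\phi(u).$$
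This function and its convex conjugate satisfy
$$\frac{C-1}{\phi}\le H_b''\le\frac{C+1}{\phi},\qquad H_b^*(0)=-H_b(0)=(C+b)\mu.\tag{5}$$
For vector arguments, $H_b$ and $H_b^*$ denote sums over coordinates.

### 3.2 The Local Steps

Fix a stage and put $F_i=f_i-\langle h^i,\cdot\rangle$. For client $i$ in round $r$, define
$$\gamma_s=\nabla F_i(y_{s-1}),\qquad \bar\gamma_s=\frac1s\sum_{t\le s}\gamma_t,\qquad u_r^i=\bar\gamma_K.$$

**Lemma 1.** With probability at least $1-dN(RK+1)2^{-m}$, all clients, rounds, steps and coordinates satisfy
$$|h^i-\nabla f_i(x_0)|\le\lambda,\qquad |c_s-\bar\gamma_s|\le4\sigma/\sqrt{Bs}.\tag{6}$$
On this event, for some $Q=O(\log(2dR))$ and with $\psi=\psi_{b_r}$,
$$\|\psi(c_s)\|_\infty,\ \|\psi(\bar\gamma_s)\|_\infty\le Q,\qquad \|\psi(c_s)-\psi(\bar\gamma_s)\|_\infty\le Q/\sqrt s.\tag{7}$$

*Proof.* Fix $s$ and a coordinate with $\tau^2=\sigma_j^2/B>0$. The martingales $S_t^l=t(M_t^l-\bar\gamma_t)$ have conditionally independent increments of variance at most $\tau^2$. Hence $\prod_{l=1}^m\big((S_t^l)^2+(2s-t)\tau^2\big)$ is a supermartingale for $t\le s$, and
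$$\mathbb E\prod_{l=1}^m\Big(1+\frac{(S_s^l)^2}{s\tau^2}\Big)\le2^m.$$
If the median violates (6), at least $m/2$ factors exceed $17$. This has probability at most $(2/\sqrt{17})^m\le2^{-m}$. The same argument applies to $h^i$, and a union bound gives (6).

Choose $Q\ge C+1$ with $C\operatorname{asinh}(dR(Q+2)+1)+1\le Q$. If (7) holds before step $s$, then $\|y_t-x_0\|_\infty\le Q+2$ for $t<s$. Thus $|c_s|$ and $|\bar\gamma_s|$ are at most $L(Q+2)+\mu$. Since $\mu\ge L/(dR)$, the first part of (7) holds at step $s$. The second follows from (5) and (6). ∎

The next two lemmas use only (7) and the relation $\psi_b=\nabla H_b$ for a convex $H_b$. Their proofs work in any norm.

**Lemma 2.** Assume (7), and put $\varepsilon=28LQ^2(1+\log K)/K$. For each $i,r$ there are an affine function $\ell_r^i\le F_i$ with slope $u_r^i$ and a vector $q_r^i$ with $\|q_r^i\|_\infty\le Q$ such that the nonnegative quantities
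$$e_r^i=(F_i-\ell_r^i)(x_r-q_r^i/r),\qquad \operatorname{gap}_r^i=H_{b_r}(u_r^i)+H_{b_r}^*(q_r^i)-\langle u_r^i,q_r^i\rangle$$
satisfy $re_r^i+\operatorname{gap}_r^i\le\varepsilon/r$.

*Proof.* Drop the indices. Let $\ell_s$ be the tangent of $F$ at $y_{s-1}$, and set
$$\ell=\frac1K\sum_s\ell_s,\qquad q=\frac1K\sum_s\psi(\bar\gamma_s),\qquad t_s=x_r-\frac{\psi(c_s)}r.$$
The vector $\psi(\bar\gamma_s)$ maximizes $\sum_{t\le s}[\langle\gamma_t,\cdot\rangle-H^*(\cdot)]$. Induction on $K$ therefore gives
$$\sum_s\big[\langle\gamma_s,\psi(\bar\gamma_s)\rangle-H^*(\psi(\bar\gamma_s))\big]\ge KH(u).$$
By Jensen's inequality,
$$\sum_s\langle\gamma_s-u,\psi(\bar\gamma_s)\rangle\ge K\operatorname{gap}.\tag{8}$$

Since $\|t_s-y_{s-1}\|_\infty\le2Q/r$, smoothness gives
$$sF(y_s)\le(s-1)F(y_{s-1})+\ell_s(t_s)+\frac{2LQ^2}{sr^2}.\tag{9}$$
Put $e'=(F-\ell)(y_K)$ and $\eta=LQ^2(1+\log K)/r^2$. Summing (9), and using that $y_K$ is the mean of the $t_s$, we get
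$$Ke'\le-\frac1r\sum_s\langle\gamma_s-u,\psi(c_s)\rangle+2\eta.$$
Applying (3) at $y_K$ to each $F-\ell_s$ and to $F-\ell$ yields $\sum_s\|\gamma_s-u\|_1^2\le8LKe'$. By (7) and Cauchy–Schwarz, replacing $c_s$ by $\bar\gamma_s$ above costs at most $\sqrt{8Ke'\eta}\le Ke'/2+4\eta$. With (8), this gives
$$e'/2+\operatorname{gap}/r\le6\eta/K.$$
Finally, $\|y_K-(x_r-q/r)\|_\infty\le2Q/(r\sqrt K)$, so (3) gives $e\le2e'+4\eta/K$. ∎

Set $q_0^i=0$, $x_r^i=x_r-q_r^i/r$ and $v_r=g_0+\operatorname{avg}_iu_r^i$. For $r\ge2$, set $J_r^i=(F_i-\ell_r^i)(x_{r-1}^i)\ge0$. Define
$$\operatorname{Reg}=\sum_{r=1}^R\Big[\langle v_r,z_r-x^*\rangle-\operatorname{avg}_i\langle u_r^i,q_r^i-q_{r-1}^i\rangle\Big].$$

**Lemma 3.** Under (7),
$$R\operatorname{err}(x_R)\le\operatorname{Reg}+\operatorname{avg}_i\Big[Q\|\nabla F_i(x_R)\|_1+\sum_r re_r^i-\sum_{r\ge2}(r-1)J_r^i\Big].$$

*Proof.* We have $rx_r^i=(r-1)x_{r-1}^i+z_r-q_r^i+q_{r-1}^i$. Since $\ell_r^i$ is affine and lies below $F_i$,
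$$rF_i(x_r^i)\le re_r^i+(r-1)\big(F_i(x_{r-1}^i)-J_r^i\big)+F_i(x^*)+\langle u_r^i,z_r-x^*-q_r^i+q_{r-1}^i\rangle.$$
Sum over $r$. Convexity gives $RF_i(x_R)\le RF_i(x_R^i)+Q\|\nabla F_i(x_R)\|_1$. Average over $i$ and add the identity $R\langle g_0,x_R-x^*\rangle=\sum_r\langle g_0,z_r-x^*\rangle$. ∎

### 3.3 Coupling the Clients and the Server

The server's prediction errors will be paid for by the curvature of $H_b$ on the clients. Fix one coordinate throughout this subsection.

Put $u_r^i=q_r^i=0$ for $r\in\{0,R+1\}$, and define
$$w_r=\operatorname{avg}_i\phi(u_r^i),\qquad \delta_r=\operatorname{avg}_i|u_r^i-u_{r-1}^i|,\qquad \Gamma_r=\frac{\delta_r^2}{w_r+w_{r-1}}.$$
The averaged messages can be written as $g_r=v_r+\xi_r$ and $\hat w_r=w_r-\beta_r+\xi_r'$. Here $\xi_r$ and $\xi_r'$ are the client averages of $M_K^0-u_r^i$ and $\phi'(a_r^i)(M_K^0-u_r^i)$, and
$$\beta_r=\operatorname{avg}_i\big[\phi(u_r^i)-\phi(a_r^i)-\phi'(a_r^i)(u_r^i-a_r^i)\big].$$
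Set $\beta_0=\xi_0=\xi_0'=0$ and $\nu_r=|\xi_r|+|\xi_{r-1}|+|\xi_{r-1}'|$.

**Lemma 4.** Under (6), this coordinate's contribution to $\operatorname{Reg}$ is at most
$$3\mu+2\sum_r\operatorname{avg}_i\operatorname{gap}_r^i+\frac2{\sqrt K}\sum_{r=2}^R\delta_r+\frac{24}\mu\sum_r\nu_r^2-\sum_r\xi_r(z_r-x^*),$$
where $\operatorname{gap}_r^i$ denotes this coordinate's share of the gap.

*Proof.* Put $b_0=b_1$ and $(z_{R+1},b_{R+1})=(x^*,0)$.

**The clients.** For one client, let $G_r(u)=H_{b_r}(u)+H_{b_r}^*(q_r)-uq_r\ge0$. Then $G_r(u_r)=\operatorname{gap}_r$, which vanishes for $r=0$ and $r=R+1$. By direct substitution,
$$-u_r(q_r-q_{r-1})=G_r(u_r)-G_{r-1}(u_r)+(b_r-b_{r-1})\phi(u_r)-H_{b_r}^*(q_r)+H_{b_{r-1}}^*(q_{r-1}).\tag{10}$$
The function $G_{r-1}$ is nonnegative at the midpoint of $u_{r-1}$ and $u_r$. By (5),
$$G_{r-1}(u_r)+\operatorname{gap}_{r-1}\ge\frac{C-1}4\cdot\frac{(u_r-u_{r-1})^2}{\phi(u_r)+\phi(u_{r-1})}.$$
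By Cauchy–Schwarz, the client average of the last fraction is at least $\Gamma_r$.

Sum (10) over $r=1,\dots,R+1$ and average over clients. Also use $\sum_{r\le R}g_r(z_r-x^*)=\sum_{r\le R}\theta_r(z_r-z_{r+1})$. Apart from the gap term and the last term in the statement, the contribution to $\operatorname{Reg}$ is at most
$$\mu+\sum_{r=1}^R\big[\theta_r(z_r-z_{r+1})+w_{r+1}(b_{r+1}-b_r)\big]-\frac{C-1}4\sum_{r=1}^{R+1}\Gamma_r.\tag{11}$$
Let $n_r=(-z_r,b_r)$ and $p_r=(\theta_r,w_{r+1}-\beta_{r-1})$. The bracket equals
$$\langle p_r,n_{r+1}-n_r\rangle+(b_{r+1}-b_r)\beta_{r-1}.$$

**The linearization error.** By (6), $u_r^i$ lies in the interval defining $a_r^i$. Hence $|a_r^i-u_r^i|\le2\lambda$, and $a_r^i$ lies between $a_{r-1}^i$ and $u_r^i$. It follows that
$$|a_r^i-a_{r-1}^i|+|a_r^i-u_r^i|\le|a_{r-1}^i-u_{r-1}^i|+|u_r^i-u_{r-1}^i|.$$
Summing gives $\sum_{r=2}^R\operatorname{avg}_i|a_r^i-a_{r-1}^i|\le\mu+\sum_{r=2}^R\delta_r$.

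We have $0\le\phi''\le1/\mu$. On the strip $|u-a|\le2\lambda$, the expression defining $\beta_r$ therefore lies in $[0,\mu/2]$, and both its partial derivatives are bounded by $2\lambda/\mu\le K^{-1/2}$. Summation by parts gives
$$\sum_{r=1}^R(b_{r+1}-b_r)\beta_{r-1}\le\sum_{r=1}^R|\beta_r-\beta_{r-1}|\le2\mu+\frac2{\sqrt K}\sum_{r=2}^R\delta_r.$$

**The server.** Since $|w_r-w_{r-1}|\le\delta_r$,
$$|p_r-\hat p_r|\le t_r:=2\delta_r+\delta_{r+1}+\nu_r.$$
As $\hat p_r=|\hat p_r|n_r$, this implies $\big|p_r-|p_r|n_r\big|\le2t_r$. Consequently,
$$\langle p_r,n_{r+1}-n_r\rangle\le|p_r|-\langle p_r,n_r\rangle\le\min\Big\{2t_r,\frac{2t_r^2}{|p_r|}\Big\}\le\frac{6t_r^2}{2|p_r|+t_r}.$$
Because $\beta_{r-1}\le\mu/2$, the last denominator is at least $w_{r+1}+t_r\ge\max\{w_{r-1},w_r,w_{r+1}\}$. Using $t_r^2\le4(2\delta_r^2+\delta_{r+1}^2+\nu_r^2)$, we get
$$\langle p_r,n_{r+1}-n_r\rangle\le96\Gamma_r+48\Gamma_{r+1}+24\nu_r^2/\mu.$$
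The negative term in (11) absorbs the $\Gamma$ terms, since $(C-1)/4\ge144$. ∎

### 3.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work first on the event (6). Apply (3) at $x_{r-1}^i$ to $F_i-\ell_r^i$ and to $F_i-\ell_{r-1}^i$. Young's inequality then gives
$$\frac2{\sqrt K}\|u_r^i-u_{r-1}^i\|_1\le(r-1)(J_r^i+e_{r-1}^i)+\frac{4L}{K(r-1)}.$$
Sum Lemma 4 over coordinates and combine it with Lemmas 2 and 3. The $J$ terms cancel. By (4) and (6),
$$\begin{aligned}R\operatorname{err}(x_R)\le{}&Q\sqrt{2L\operatorname{err}(x_R)}+Q\sqrt{2L\operatorname{err}(x_0)}+(Q+3)\|\mu\|_1+3\varepsilon(1+\log R)\\&+24\sum_{r,j}\frac{\nu_{r,j}^2}{\mu_j}+\Big|\sum_r\langle\xi_r,z_r-x^*\rangle\Big|.\end{aligned}\tag{12}$$

Buffer $0$ does not affect the query points of its own round. Conditionally on earlier rounds and on the other buffers, $\xi_{r,j}$ and $\xi_{r,j}'$ are therefore centered, with variance at most $\sigma_j^2/(NKB)$. The second line of (12) thus has unconditional expectation $O(\bar\sigma\sqrt{R/(NKB)})$.

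Use $Q\sqrt{2Le}\le Re/5+5LQ^2/(2R)$ on both square roots, and use (4) when (6) fails. If $\zeta$ is the failure probability, then
$$\mathbb E\operatorname{err}(x_R)\le\frac{\operatorname{err}(x_0)}4+\tilde O\Big(\frac L{R^2}+\frac L{KR}+\frac{\bar\sigma}{\sqrt BR}+\frac{\bar\sigma}{\sqrt{NKBR}}\Big)+\zeta\,(2\operatorname{err}(0)+L).\tag{13}$$

Run $S=\lceil\log_2(2T)\rceil$ consecutive stages from $0$, with $R=\lfloor T/S\rfloor-1$. Let $m$ be the least odd integer with $2^m\ge16dNET^3$, and set
$$E'=\Big\lfloor\frac E{m+1}\Big\rfloor,\qquad B=\min\big\{E',\lceil1+(\bar\sigma E/L)^{2/3}\rceil\big\},\qquad K=\lfloor E'/B\rfloor.$$
Suppose that $R,E'\ge1$ and $\bar\sigma\le L\sqrt E$. The budgets are then respected, $\zeta\le1/(16T^2)$, $KB=\tilde\Theta(E)$, and
$$\frac LK+\frac{\bar\sigma}{\sqrt B}=\tilde O\Big(\frac LE+\Big(\frac{L\bar\sigma^2}E\Big)^{1/3}\Big).$$
Iterating (13) gives $\hat x\in\mathcal X$ with
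$$\mathbb E\operatorname{err}(\hat x)\le\tilde O(\mathcal R)+\operatorname{err}(0)/T^2.\tag{14}$$

In all remaining cases $L/T=\tilde O(\mathcal R)$, and a minibatch method attains (14). Start from $x_0=z_0=0$, and let $g_t$ be the mean of all $NE$ gradients at $x_{t-1}$. With $\mu_j=\sigma_j\sqrt{T/(NE)}+L/d$, update
$$z_t=\Pi_{\mathcal X}(z_{t-1}-g_t/\mu),\qquad x_t=(1-1/t)x_{t-1}+z_t/t.$$
As in (9),
$$T\operatorname{err}(x_T)\le\sum_t\langle\nabla f(x_{t-1}),z_t-x^*\rangle+2L(1+\log T).$$
In each coordinate, the projection satisfies
$$g_t(z_t-x^*)\le\tfrac\mu2\big[(z_{t-1}-x^*)^2-(z_t-x^*)^2-(z_t-z_{t-1})^2\big].$$
By unbiasedness and Young's inequality, the preceding sum has expectation at most $\sum_j[\mu_j/2+T\sigma_j^2/(2NE\mu_j)]$. This proves (14).

Under A.3, $\operatorname{err}(0)\le L/2$. Either (14) or the output $0$ gives the theorem. ∎

*Proof of Corollary 1.* Let $F_y(x)=f(x)+\frac12\sum_j\rho_j(x_j-y_j)^2$. This is an average of convex $2L$-smooth functions. For any such average $F$, define
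$$S_F(y,t)=\frac{F(y)-\min_{\|x-y\|_\infty\le t}F(x)}t.$$
Put $D=\epsilon/\varrho$ and $n=1+\lceil\log_2\kappa\rceil$. Take $T_0\ge2n$ to be a sufficiently large polylogarithmic multiple of the bracket in the corollary. By (14), for any $t\le D$, a run of $T_0$ rounds minimizes $F$ over this box with expected error at most $t(\epsilon/n+S_F(y,t)/T_0^2)$.

First make $J=\lceil\Delta/(\epsilon D)\rceil$ runs from $y_0=0$. Run $k$ uses $F_{y_k}$, center $y_k$ and radius $D$, and returns $y_{k+1}$. Then
$$\mathbb E f(y_{k+1})\le\mathbb E\big[f(y_k)-DS_{F_{y_k}}(y_k,D)/2\big]+\epsilon D.$$
A uniformly random $k<J$ therefore satisfies $\mathbb ES_{F_{y_k}}(y_k,D)\le4\epsilon$.

Fix $F=F_{y_k}$. Starting from center $y_k$ and radius $D$, make $n$ more runs. After each, move the center to the output and halve the radius. The minimum of $F$ over a box is convex in the radius, and the new box lies inside the old box enlarged by a factor $3/2$. Thus an output $y'$ with error $e$ satisfies
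$$S_F(y',t/2)\le S_F(y,t)+2e/t.$$
At the end, $\mathbb ES_F\le(1+2/T_0^2)^n\cdot6\epsilon=O(\epsilon)$, and the radius is at most $\epsilon/L$. Smoothness gives $\|\nabla F\|_1\le S_F+\epsilon$ there. The center has moved by at most $2D$, so $\|\nabla F-\nabla f\|_1\le2\bar\rho D\le2\epsilon$. ∎

### 3.5 The Upper Bound in Theorem 3

Apply $f_i$ to the off-diagonal block of a symmetric $d\times d$ matrix. This preserves $L$ and $D$, so we may work with symmetric matrices. Write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms.

The server needs a regularizer whose curvature controls its own increments under arbitrary matrix weights. We use
$$\Phi(Z)=\int_{-1/2}^{1/2}Z^2(I-sZ)^{-1}\,ds,$$
which satisfies $0\preceq\Phi(Z)\preceq2I$ for $\|Z\|\le1$.

**Lemma 5.** Let $\|Z\|,\|Z'\|\le1$. Put $V=Z'-Z$, $W=\Phi(Z')-\Phi(Z)$ and $\mathcal D=W-\Phi'(Z)[V]$. Then $\mathcal D\succeq0$. Moreover, for every $A\succeq0$, every integer $m\ge1$ and every $M\in\{V,W,\mathcal D\}$,
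$$\operatorname{tr}(AM^2)\le O(m^6)\big(\langle A,\mathcal D\rangle+4^{-m}\operatorname{tr}A\big).$$

*Proof.* Let $X_s=(I-sZ)^{-1}$ and $X_s'=(I-sZ')^{-1}$. Both lie between $\frac23I$ and $2I$. The identities $Z^2X_s=s^{-2}(X_s-I-sZ)$ and $X_s'-X_s=sX_s'VX_s$ give
$$\mathcal D=\int X_sVX_s'VX_s\,ds,\qquad W=\int\frac{X_s'VX_s-V}s\,ds.$$
Thus $0\preceq\mathcal D\preceq32I$, which settles the case $M=\mathcal D$.

Put $U(s)=VX_sA^{1/2}=\sum_{k\ge0}s^kVZ^kA^{1/2}$. Then $\int\|U\|_F^2\le\frac32\langle A,\mathcal D\rangle$, and
$$VA^{1/2}=U(0),\qquad WA^{1/2}=\int X_s'\Big[\frac{U(s)-U(0)}s+Z'U(0)\Big]ds.$$
Truncate the series at degree $m$. On $|s|\le1/2$, both the remainder and the remainder divided by $s$ have Frobenius norm at most $2^{2-m}\sqrt{\operatorname{tr}A}$.

A polynomial $P$ of degree at most $m$ on an interval of length one satisfies the classical Nikolskii and Markov inequalities
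$$\sup|P|\le(m+1)\|P\|_{L^2},\qquad \sup|P'|\le2m^2\sup|P|.$$
Pairing with unit matrices extends both to the Frobenius norm. Hence $U(0)$ and $(U(s)-U(0))/s$ have Frobenius norm at most $O(m^3)\big(\langle A,\mathcal D\rangle^{1/2}+2^{-m}\sqrt{\operatorname{tr}A}\big)$. The claim follows from $\operatorname{tr}(AM^2)=\|MA^{1/2}\|_F^2$. ∎

**The algorithm.** Use Algorithm 1 with one exact gradient per step, so that $K=E$, $c_s=\bar\gamma_s$ and $h^i=\nabla f_i(x_0)$. Set $\mu=L/(dR)$, $m=\lceil\log_2(2R)\rceil$ and $C=C_0m^6$ for a large absolute constant $C_0$. Make three changes.

- Define $H_b$ through its conjugate $H_b^*(q)=C\mu\sum_\pm\operatorname{tr}e^{(b\pm q)/C}$. Let $\psi_b(u)=\nabla H_b(u)$, the maximizer of $\langle u,q\rangle-H_b^*(q)$.
- Client $i$ forms $Y_{r,\pm}^i=\mu\exp\big((b_r\pm\psi_{b_r}(u_r^i))/C\big)$. By optimality, $Y_{r,+}^i-Y_{r,-}^i=u_r^i$. It sends $h^i+u_r^i$ and $Y_{r,+}^i+Y_{r,-}^i$, whose averages are $g_r=v_r$ and $w_r$. Initially $w_0=2\mu I$.
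- The server chooses $z_r$ to minimize $\langle\theta_{r-1}+g_{r-1},z\rangle+\langle w_{r-1},\Phi(z)\rangle$ over $\|z\|\le1$. It sets $b_r=-\Phi(z_r)$.

These subproblems are convex and require no oracle calls.

**Bounded displacements.** For $-2I\preceq b\preceq0$ and $q=\psi_b(u)$, comparison with $q=0$ gives
$$C\mu e^{(\|q\|-2)/C}\le H_b^*(q)=C\operatorname{tr}(Y_++Y_-)\le2C\mu d+\|u\|_*\|q\|.$$
For a sufficiently large $Q=O(C\log(CdR))$, the bound $\|u\|_*\le L(Q+2)$ therefore implies $\|q\|\le Q$. The induction in Lemma 1 proves (7), and also $\operatorname{tr}w_r=O(LQ^2)$. Lemmas 2 and 3 apply.

**The clients.** For $A\succ0$ with eigenvalues $a_k$, define
$$\mathcal Q_A(U)=\max_{M=M^\top}\{2\langle U,M\rangle-\operatorname{tr}(AM^2)\}=\sum_{k,l}\frac{2U_{kl}^2}{a_k+a_l},$$
with entries taken in an eigenbasis of $A$. The variational formula shows that $\mathcal Q$ decreases in $A$, is even in $U$, and is jointly subadditive and positively homogeneous. It also gives $\langle U,M\rangle^2\le\mathcal Q_A(U)\operatorname{tr}(AM^2)$.

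The Hessian of $\operatorname{tr}(A\log A)$ in direction $U$ is $\sum_{k,l}U_{kl}^2\frac{\log a_k-\log a_l}{a_k-a_l}$. This is at least $\mathcal Q_A(U)$, because the logarithmic mean is at most the arithmetic mean.

Put $b_0=0$, $z_{R+1}=x^*$ and $b_{R+1}=-\Phi(x^*)$. For $r\in\{0,R+1\}$ put $u_r^i=q_r^i=0$, and define $Y_{r,\pm}^i$ and $w_r$ as above. For one client, let
$$G_r(Y_+,Y_-)=H_{b_r}^*(q_r)+\sum_\pm\Big[C\operatorname{tr}\big(Y_\pm\log(Y_\pm/\mu)-Y_\pm\big)-\langle b_r\pm q_r,Y_\pm\rangle\Big].$$
Matrix entropy and the trace exponential are conjugate, so $G_r\ge0$ and $G_r(Y_r)=\operatorname{gap}_r$. Identity (10) holds with $G_r$ and $G_{r-1}$ evaluated at $Y_r$, and with $Y_{r,+}+Y_{r,-}$ in place of $\phi(u_r)$. The midpoint argument gives
$$G_{r-1}(Y_r)+\operatorname{gap}_{r-1}\ge\frac C4\sum_\pm\mathcal Q_{Y_{r,\pm}+Y_{r-1,\pm}}(Y_{r,\pm}-Y_{r-1,\pm}).$$
By subadditivity, the client average of the right side is at least $C\Gamma_r/8$, where now
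$$\Gamma_r=\mathcal Q_{w_r+w_{r-1}}(v_r-v_{r-1})+\mathcal Q_{w_r+w_{r-1}}(w_r-w_{r-1}).$$
Since $\langle b_1-b_0,w_1\rangle\le0$, summation gives
$$\operatorname{Reg}\le2C\mu d+2\sum_r\operatorname{avg}_i\operatorname{gap}_r^i+\sum_{r=1}^R\mathcal T_r-\frac C8\sum_{r=1}^{R+1}\Gamma_r,\tag{15}$$
where $\mathcal T_r=\langle\theta_r,z_r-z_{r+1}\rangle+\langle w_{r+1},\Phi(z_r)-\Phi(z_{r+1})\rangle$.

**The server.** Use Lemma 5 with $Z=z_r$, $Z'=z_{r+1}$ and $A=w_{r-1}+w_r+w_{r+1}$. First-order optimality of $z_r$ gives
$$\mathcal T_r\le-\langle w_{r-1},\mathcal D\rangle-\langle v_r-v_{r-1},V\rangle-\langle w_{r+1}-w_{r-1},W\rangle.$$
Substitute $3w_{r-1}=A-2(w_r-w_{r-1})-(w_{r+1}-w_r)$ in the first term. Every term other than $-\frac13\langle A,\mathcal D\rangle$ then pairs an increment of $v$ or $w$ with $V$, $W$ or $\mathcal D$. Therefore
$$\begin{aligned}\mathcal T_r&\le-\tfrac13\langle A,\mathcal D\rangle+O(m^3)\sqrt{(\Gamma_r+\Gamma_{r+1})(\langle A,\mathcal D\rangle+4^{-m}\operatorname{tr}A)}\\&\le O(m^6)(\Gamma_r+\Gamma_{r+1})+4^{-m}\operatorname{tr}A.\end{aligned}$$
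For large $C_0$, (15) becomes $\operatorname{Reg}\le2\sum_r\operatorname{avg}_i\operatorname{gap}_r^i+\tilde O(L/R)$. Lemmas 2 and 3 and (4) now give
$$\operatorname{err}(x_R)\le\tfrac14\operatorname{err}(x_0)+\tilde O\big(L/R^2+L/(ER)\big).$$
Restart with the same $S$ and $R$ as before. If $R<1$, then $T=O(1)$ and the output $0$ suffices. ∎

### 3.6 The Lower Bounds

We prove Theorem 2. Applying its exact-gradient instances to the diagonal of a matrix gives the lower bounds in Theorem 3.

**Reduction to bounded queries.** Suppose that $P_1,\dots,P_N$ are convex and $L_0$-smooth, with all partial derivatives bounded by $\Lambda$. Suppose also that their average $P$ has a global minimizer $x^*\in\mathcal X$. Let $\chi$ be the odd function with $\chi'(t)=\min\{1,(2-|t|)_+\}$, so that $|\chi|\le3/2$. Define
$$F_i(x)=P_i(\chi(x))+\Lambda\|x-\chi(x)\|_1.$$
Its partial derivatives are
$$\partial_jF_i(x)=\chi'(x_j)\,\partial_jP_i(\chi(x))+\Lambda\operatorname{sign}(x_j)(1-\chi'(x_j)).\tag{16}$$

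For $|v|\le\Lambda$, the function $v\chi(t)+\Lambda|t-\chi(t)|$ has a nondecreasing derivative. Writing $P_i$ as the supremum of its tangents therefore shows that $F_i$ is convex. By (16), $F_i$ is $(L_0+2\Lambda d)$-smooth. One oracle call for $P_i$ at $\chi(x)$ simulates a call for $F_i$ at $x$, with no larger variance.

The average $F$ is minimized at $x^*$, and $F\ge P\circ\chi$. Formula (16) also gives
$$\tfrac52\|\nabla F(x)\|_1\ge\langle\nabla F(x),\chi(x)-x^*\rangle\ge\langle\nabla P(\chi(x)),\chi(x)-x^*\rangle\ge P(\chi(x))-P(x^*).\tag{17}$$
It thus suffices to consider the $P_i$, with queries and output in $[-\frac32,\frac32]^d$.

**Hidden directions.** Take $n$ disjoint blocks of $d'=\lfloor d/n\rfloor$ coordinates. For each block, draw $k$ vectors supported on it, with independent uniform entries $\pm1/d'$. Call these vectors $a_1,\dots,a_M$, where $M=nk$.

Put $x^\circ=\operatorname{sign}(\sum_ta_t)$. By symmetry and Khintchine's inequality, $\mathbb E\langle a_t,x^\circ\rangle=\gamma$ for all $t$, where $\gamma=\Theta(k^{-1/2})$ and $\gamma\le1$. Define
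$$\delta=\frac\gamma{8M},\qquad \pi(x)=\max\big(\{0\}\cup\{t:|\langle a_t,x\rangle|>\delta/4\}\big).$$

In both instances below, each client has a counter, which is raised to the common maximum after each round. The counters depend only on the oracle's coins. Whenever $\pi(x)$ is at most the current counter, the answer at $x$ can be computed from the coins and the $a_t$ with $t$ at most the updated counter.

Fix the coins and the algorithm's seed, and run the algorithm with all answers computed by that rule. Each query, and the output, is then independent of the directions beyond its counter. By Hoeffding's inequality, it violates the condition on $\pi$ with probability at most $2Me^{-d'\delta^2/128}$. If there is no violation, this run equals the true run.

We will have $M=O(ET+T\log N)$, and $d'\delta^2=\Omega(d/M^3)$. For large $c$, Hoeffding's inequality and a union bound show that the following hold together with probability at least $0.9$:

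- $\pi(\hat x)$ is at most the final counter;
- $|\langle a_t,x^\circ\rangle-\gamma|\le\delta/4$ for all $t$;
- $d'|\langle a_t,a_{t'}\rangle|\le\delta/4$ for all $t\ne t'$.

The last two properties make the instances valid. Averaging over the directions then gives a fixed hard instance.

**Instance I: the term $L/T^2$.** Take $n=1$ and $k=M=T+1$. Put $y_0=\gamma$ and $y_t=\langle a_t,x\rangle$. Let $\omega(0)=0$ and $\omega'(u)=\min\{u_+,\delta\}$, and define
$$P_i(x)=\sum_{1\le t\le M,\ t\equiv i\ (\mathrm{mod}\ 2)}\omega(y_{t-1}-y_t-\delta).$$
The Gram matrix of the vectors $\sqrt d\,a_t$ has norm at most $2$, so $\sum_t\langle a_t,x\rangle^2\le2\|x\|_\infty^2$. Thus $L_0=O(1)$, and we may take $\Lambda=1/d$. Every term vanishes at $x^\circ$, which is therefore a minimizer.

Terms with $t\ge\pi(x)+2$ have zero gradient at $x$. In round $r$, we can thus give counter $r$ to the clients with $i\equiv r \pmod 2$ and counter $r-1$ to the others. The final counter is less than $M$.

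When $|y_M|\le\delta/4$, the $M$ arguments of $\omega$ have mean at least $2\delta$. Each parity is held by at least $N/3$ clients. Jensen's inequality gives error at least $M\delta^2/3=\Omega(T^{-2})$. Scaling by a constant multiple of $L$ gives $\Omega(L/T^2)$.

**Instance II: local computation and noise.** For $0\le t\le M$ and $p=2+\log d$, define
$$P^{(t)}(x)=\min_h\Big\{\max\Big(-\frac\gamma2,\ \max_{1\le t'\le t}[\langle a_{t'},x+h\rangle-t'\delta]\Big)+\frac{16}\delta\|h\|_p^2\Big\}.$$
All clients hold $P=P^{(M)}$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$, and $\|h\|_p\le e\|h\|_\infty$. Infimal convolution with a convex function preserves this smoothness, so $L_0=O(p/\delta)$. The gradients lie in the convex hull of $0$ and the $a_t$. Hence we may take $\Lambda=1/d'$, and then $\Lambda d\le1/\delta$.

The maximum is $1$-Lipschitz in $\ell_\infty$, so the optimal $h$ has $\|h\|_\infty\le\delta/16$. The minimum of $P$ is $-\gamma/2$, attained at $-x^\circ$, and $P(0)\le0$. If $\pi(x)<M$, then $P(x)\ge-\gamma/4$, so the error is at least $\gamma/4$.

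Write $\pi=\pi(x)$ and $\pi^+=\min\{\pi+1,M\}$. At $x$, every piece after $\pi^+$ lies at least $\delta/2$ below piece $\pi^+$. Thus $P=P^{(\pi^+)}$ near $x$. With an independent coin $Z\sim\operatorname{Bernoulli}(\tau)$, the oracle returns
$$\nabla P^{(\pi)}(x)+\frac Z\tau\big(\nabla P^{(\pi^+)}(x)-\nabla P^{(\pi)}(x)\big).$$
This oracle is unbiased, and each coordinate has standard deviation at most $4n/(d\sqrt\tau)$. It is exact when $\tau=1$. Each call increases the counter by $Z$.

Scale the functions by a factor $G$. Then A.2 holds for $G$ up to $\tilde\Theta(L\delta)$, and we take $G\le L\delta$. There are three cases.

1. Take $\tau=k=1$ and $M=ET+1$. The final counter is less than $M$, and the error is $\tilde\Omega(L/(ET))$.

2. A minibatch algorithm can be run by $NE$ clients making one call per round. Take $\tau=k=1$ and $M=T+1$. The initial gap is at most $G/2\le L/T$, and the error is $\tilde\Omega(L/T)$. Together with (17), this proves part (b).

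3. For $\bar\sigma>0$, take $\tau=1/E$. An exponential moment bound shows that the maximum of $N$ variables with law $\operatorname{Binomial}(E,1/E)$ has mean at most $\log N+2$. For $1\le k\le T$, take $n=\lceil4T(\log N+2)/k\rceil$. The final counter is then less than $M$ with probability at least $3/4$. Assumption A.1 holds if $G\le\bar\sigma/(4n\sqrt E)$. With $s=\bar\sigma/(L\sqrt E)$, the error is
$$\tilde\Omega\Big(\frac LT\min\{1/k,\ s\sqrt k\}\Big).$$
If $k=\lceil s^{-2/3}\rceil$ is at most $T$, this choice gives the last term of (2). Otherwise that term is at most $L/T^2$, and Instance I covers it.

**The statistical term.** Let $\bar x$ be the mean of the coordinates of $x$. Give all clients one of the two functions $\frac\eta2(\bar x\mp1)^2$, where $\eta=\min\{L,\bar\sigma/(2\sqrt{NET})\}$. Add to each gradient a standard Gaussian multiple of $\bar\sigma\mathbf 1/d$. The two transcripts have Kullback–Leibler divergence at most $2NET\eta^2/\bar\sigma^2\le1/2$. By Pinsker's inequality, the expected error is at least $\eta/8$ for one of the two functions.

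Taking the hardest of these instances proves part (a). ∎

## 4. Conclusion

For smooth convex clients with exact gradients, local steps reduce the number of rounds from $\tilde\Theta(LD^2/\epsilon)$ to $\tilde\Theta(\sqrt{LD^2/\epsilon})$ in high dimension. This holds in both the $\ell_\infty$ and spectral norms, under arbitrary heterogeneity. With coordinate-wise noise in $\ell_\infty$, the minimax rate is $\min\{\mathcal R,LD^2\}$ up to logarithms.

The constants are not optimized, and we make no empirical claims. Partial participation, unknown problem constants, and the noisy spectral case remain open.
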